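# Sharp complexity of the randomized Gauss–Southwell rule for the minimum volume enclosing ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Zhang and Lu proposed a greedy coordinate descent (CD) algorithm for the minimum volume enclosing ellipsoid. They also proposed a randomized version (RCD), which samples a coordinate in proportion to its absolute partial derivative, and found it slow in experiments. We determine its worst-case expected number of iterations. Consider $m\ge5n$ points in dimension $n\ge4$, the Kumar–Yildirim initialization, and a target objective gap $n\epsilon$, where $\epsilon$ is at most a small constant and at most $1/\ln n$. Then RCD takes $\Theta(m/\epsilon^2)$ iterations, whereas CD takes $O(n/\epsilon)$. The natural repair is to sample from the projected gradient. Provided that $\ln(m/n)\le c\,\epsilon^{-1/2}$, it takes
$$\Theta\big(\min\{m^{2/3}n^{1/3}\epsilon^{-1},\ \sqrt{mn}\,\epsilon^{-5/4}\}\big)$$
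iterations. In particular, in dimension four it can need $\Omega(\sqrt m)$ iterations where CD needs $O(\ln^2m)$. Analogous sharp bounds hold for every fixed power $\gamma\ge1$ of the partial derivatives, and also with exact line search.

**Keywords:** Minimum Volume Enclosing Ellipsoid; Coordinate Descent; Adaptive Sampling; Lower Bound

**MSC:** 90C25, 90C60, 68W20

## 1 Introduction

Given points $x_1,\dots,x_m$ spanning $\mathbb R^n$, the minimum volume enclosing ellipsoid (MVEE) problem asks for the smallest ellipsoid that contains them. We treat ellipsoids centered at the origin, to which the general case reduces by lifting. The dual problem is D-optimal design; see [15] for its history and applications.

Newton-type methods for this problem are developed in [13]. Among the Frank–Wolfe type methods, Khachiyan's algorithm [5] reaches accuracy $\epsilon$ in $O(n(1/\epsilon+\ln n+\ln\ln m))$ iterations, and the initialization of Kumar and Yildirim [7] removes $m$ from this bound. Away steps give the Wolfe–Atwood algorithm [16], which converges linearly, both locally [1] and globally [17]. Methods that update all weights at once are studied in [3, 8].

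Tao, Zhang and Lu [14] applied coordinate descent to the dual problem over the nonnegative orthant. Their CD algorithm selects the coordinate by the Gauss–Southwell rule (see [10]). Motivated by [9], they also introduced the RCD algorithm, whose "Randomized Gauss–Southwell's Rule" draws a coordinate with probability proportional to its absolute partial derivative. In their experiments RCD was far slower than CD, and its error curve had long flat stretches. They gave no separate complexity analysis for it.

The general results we know on this type of sampling are favorable. For unconstrained problems and linear systems, sampling by the gradient or the residual gives guarantees at least as good as those of uniform sampling [4, 11, 12]. Steinerberger [11] samples by an arbitrary power of the residual, and his guarantee improves as the power grows. The negative examples in [6] concern fixed probabilities. We know of no earlier sharp bound for the randomized Gauss–Southwell rule on the MVEE problem.

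This paper shows how slow the rule is, and how far it can be improved by projecting the gradient, raising it to a power, or searching the line exactly. There are two separate causes of slowness. First, the partial derivatives at interior points do not vanish at the optimum, so most iterations may do nothing. Projection removes this cause. Second, the algorithm can split the weights into ever smaller pieces, each of which then attracts iterations of its own. **The second cause survives projection and makes the number of iterations polynomial in $m$, even from a starting point with only $n$ nonzero weights.** Theorem 2 gives the precise range of parameters.

Section 2 recalls the model and the CD algorithm, and Section 3 defines the randomized algorithms. Section 4 proves the upper bounds. Section 5 constructs point sets that attain them. Section 6 treats perturbed data, uniform sampling and the local rate, and Section 7 concludes. Some linear algebra in $\mathbb R^4$ is left to the Appendix.

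### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $I$ for the identity matrix, and $e_i$ for the coordinate vectors. A dagger marks a quantity after one step. The exponent $\gamma\ge1$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line.

## 2 Model and Algorithm of MVEE

### 2.1 Duality and Optimality Conditions

Assume that all $x_i$ are nonzero. The primal problem minimizes $-\ln\det H$ subject to $x_i^THx_i\le n$ for all $i$. The dual used in [14] is
$$\min_{u\ge0}\ h(u)=-\ln\det\Big(\sum_iu_ix_ix_i^T\Big)+n\Big(\sum_iu_i-1\Big).$$
We put $w=nu$ and define
$$M=\sum_iw_ix_ix_i^T,\qquad F(w)=-\ln\det M+\sum_iw_i,\qquad \omega_i=x_i^TM^{-1}x_i,\qquad g_i=1-\omega_i .$$
Then $F$ and $h$ differ by a constant, and $g=\nabla F$. We always have $w_i\omega_i\le1$ and $\sum_iw_i\omega_i=n$.

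A minimizer $w^*$ exists and satisfies $\omega_i\le1$, with equality on its support [15]. Hence $w_i^*\le1$ and $\sum_iw_i^*=n$.

**Definition 1.** Let $\delta(w)=(F(w)-F^*)/n$. The point $w$ is *$\epsilon$-accurate* if $\delta(w)\le\epsilon$.

Convexity gives
$$n\delta\le\sum_{g_i>0}g_iw_i+\sum_{g_i<0}|g_i|w_i^*.\tag{2.1}$$
Since $F(w)-F(w/2)=\frac12\sum_iw_i-n\ln2$, we also have
$$\sum_iw_i\le2n(1+\delta).\tag{2.2}$$

The stopping test in [1, 14] is *$\epsilon$-approximate optimality*: $\omega_i\le1+\epsilon$ for all $i$, and $\omega_i\ge1-\epsilon$ whenever $w_i>0$. For $\epsilon\le1/2$ this implies $\sum_iw_i\le2n$, and so $\delta\le3\epsilon$ by (2.1). Our lower bounds, applied with $3\epsilon$, therefore cover that test too.

### 2.2 Initialization

Call $w$ *admissible* if $w\in[0,1]^m$ and $M\succ0$. For an admissible starting point, let $\delta_0$ be its value of $\delta$ and $s_0$ its number of nonzero weights.

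The Kumar–Yildirim initialization scheme (KYIS) runs through $j=1,\dots,n$. It takes a nonzero direction $a_j$ orthogonal to the points already chosen, and gives weight $w_i=1$ to a point maximizing $|a_j^Tx_i|$.

This gives $s_0=n$ and $\delta_0\le\ln n$. Indeed, scale each $a_j$ so that the maximum is 1, and let $A=[a_1,\dots,a_n]$. Then $\det(A^TMA)=1$ by triangularity, while $\det(A^TM(w^*)A)\le n^n$ by Hadamard's inequality.

### 2.3 Algorithm

A step at coordinate $i$ moves $w_i$ against the sign of $g_i$ by the *length*
$$\theta_i=\begin{cases}(\omega_i-1)/\omega_i^2,&\omega_i>1,\\ \min\{w_i,\ (1-\omega_i)/\omega_i\},&\omega_i\le1.\end{cases}\tag{2.3}$$
This is the step of [14] in our scaling. Exact line search replaces the first line by $(\omega_i-1)/\omega_i$. **All statements and proofs below hold for either choice.**

A step is *null* if $\theta_i=0$. Otherwise it is an *increase* or a *decrease*, and a decrease with $\theta_i=w_i$ is a *drop*. A non-null step is *regular* if it is not a drop and $\omega_i\le2$. The CD algorithm, as analyzed in [14], takes the non-null step with the largest $|g_i|$.

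If $w^\dagger=w+se_i$, the rank-one formulas read
$$(M^\dagger)^{-1}=M^{-1}-\frac{s\,M^{-1}x_ix_i^TM^{-1}}{1+s\omega_i},\qquad \frac1{\omega_i^\dagger}=\frac1{\omega_i}+s,\qquad F(w)-F(w^\dagger)=\ln(1+s\omega_i)-s.\tag{2.4}$$
Let $d_i$ denote the decrement of $F$ in the step at $i$. The following estimates are essentially those of [14, Lemma 2].

**Lemma 1.** *A step preserves admissibility, and $\omega_i^\dagger$ lies between $\omega_i$ and 1. Moreover,*
$$d_i\ge\frac{g_i^2}{2\omega_i^2}\ \text{ if }g_i<0,\qquad d_i\ge\frac{g_i\theta_i}2\ \text{ if }g_i\ge0 .$$
*Regular steps have $\theta_i\ge|g_i|/4$ and $d_i\ge g_i^2/8$. Steps with $\omega_i>2$ have $d_i\ge1/8$.*

*Proof.* The signed step $s$ lies between $0$ and $1-1/\omega_i$. Hence $M^\dagger\succ0$, and $\omega_i^\dagger$ lies between $\omega_i$ and 1. After an increase, $w_i^\dagger\le1/\omega_i^\dagger\le1$.

For the increase in (2.3), the bound on $d_i$ follows from $\ln(1+t)\ge t-t^2/2$. Exact line search gains at least as much.

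For a decrease, the derivative of $\theta+\ln(1-\theta\omega_i)$ is concave and nonnegative on $[0,\theta_i]$, and equals $g_i$ at 0. Its integral is therefore at least $g_i\theta_i/2$. The last two claims follow from these bounds and (2.3). ∎

## 3 Randomized Coordinate Descent Algorithm

### 3.1 Two Sampling Rules

**Algorithm 1** ($\mathrm{RCD}_\gamma$ and $\mathrm{PRCD}_\gamma$).

1. Start from an admissible $w$.
2. Draw an index $i$ with probability proportional to
   - $|g_i|^\gamma$, in $\mathrm{RCD}_\gamma$;
   - $|g_i|^\gamma\,\mathbf 1\{\theta_i>0\}$, in the projected version $\mathrm{PRCD}_\gamma$.
3. Take the step at $i$ and return to 2.

The algorithm of [14, Section 6.2], with its update taken in the descent direction, is $\mathrm{RCD}_1$. Let $N_R$ and $N_P$ be the expected numbers of iterations that $\mathrm{RCD}_\gamma$ and $\mathrm{PRCD}_\gamma$ take to become $\epsilon$-accurate.

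Deleting the null steps of $\mathrm{RCD}_\gamma$ gives exactly $\mathrm{PRCD}_\gamma$. Thus $N_P$ is also the expected number of rank-one updates performed by $\mathrm{RCD}_\gamma$.

### 3.2 Explanation in Continuous Time

We use the classical embedding of a weighted random choice into exponential clocks, as in [2]. Coordinate $i$ rings at rate $|g_i|^\gamma$, and its step is taken when it rings. The sequence of steps is then a run of $\mathrm{RCD}_\gamma$. The rates are bounded, because $w$ stays in a compact level set of $F$.

Let $T$ be the first time at which $w$ is $\epsilon$-accurate. The holding time at $w$ has mean $1/\sum_i|g_i|^\gamma$ and is independent of the index that rings. Conditioning on the past at each step therefore gives
$$\mathbb E\sum_{\text{steps in }(S,T]}\phi_i(w)=\mathbb E\int_S^T\sum_i|g_i|^\gamma\phi_i(w)\,dt.\tag{3.1}$$
On the left, $i$ is the index of the step and $w$ is the point before it. The time $S$ is either 0 or the minimum of $T$ and a hitting time. The identity holds for nonnegative functions $\phi_i$, and for bounded ones when $\mathbb ET<\infty$.

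### 3.3 Comparison of the CD and RCD Algorithms

Define
$$\Lambda=\min\Big\{\Big(\frac mn\Big)^{\frac2{\gamma+2}},\ \Big(\frac mn\Big)^{\frac1{\gamma+1}}\epsilon^{-\frac\gamma{(\gamma+1)^2}}\Big\}.$$
Table 1 summarizes the results of the next two sections.

| Algorithm | $\gamma=1$ | Fixed $\gamma\ge1$ |
|---|---|---|
| CD | $O(n/\epsilon)$ | $O(n/\epsilon)$ |
| $\mathrm{RCD}_\gamma$ | $\Theta(m/\epsilon^2)$ | $\Theta(m/\epsilon^{\gamma+1})$ |
| $\mathrm{PRCD}_\gamma$ | $\Theta(\min\{m^{2/3}n^{1/3}\epsilon^{-1},\sqrt{mn}\,\epsilon^{-5/4}\})$ | $\Theta(n\Lambda/\epsilon)$ |

*Table 1. Expected iterations from KYIS, in the worst case over the points and the directions of KYIS. Here $n\ge4$, $m\ge5n$ and $\epsilon\le\min\{\epsilon_0,1/\ln n\}$. The last row also assumes $\ln(m/n)\le c_0\epsilon^{-1/(\gamma+1)}$. The constants $\epsilon_0,c_0$ are those of Theorem 2.*

## 4 Convergence Analysis

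### 4.1 Rate of Decrease

Let $D(w)=\sum_i|g_i|^\gamma d_i$, the expected decrease of $F$ per unit time.

**Lemma 2.** *Every admissible $w$ satisfies $D\ge cn\min\{\delta,\delta^{\gamma+2}\}$.*

*Proof.* Split the right side of (2.1) into sums $\Sigma_1,\Sigma_2,\Sigma_3$ over the indices with $g_i>0$, with $-1\le g_i<0$, and with $g_i<-1$.

If $g_i>0$, then $w_ig_i\le\min\{w_i,g_i\}\le\theta_i$. Hölder's inequality, (2.2) and Lemma 1 give
$$\Sigma_1^{\gamma+2}\le\Big(\sum_iw_i\Big)^{\gamma+1}\sum_{g_i>0}w_ig_i^{\gamma+2}\le2\,(2n(1+\delta))^{\gamma+1}D.$$
In the same way, $\sum_iw_i^*=n$ and $w_i^*\le1$ give $\Sigma_2^{\gamma+2}\le8n^{\gamma+1}D$. Since $\gamma\ge1$, we also have $\Sigma_3\le8D$.

One of the three sums is at least $n\delta/3$, and each case yields the claim. ∎

As in [5], we divide a run into phases. For $a=\epsilon,2\epsilon,4\epsilon,\dots$ below $\delta_0$, *phase $a$* consists of the time spent at, and the steps taken from, points with $a<\delta\le2a$. Its decrements sum to at most $2na$. By (3.1) and Lemma 2, its expected duration $t_a$ satisfies
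$$t_a\le C\max\{1,a^{-\gamma-1}\},\qquad\text{and hence}\qquad \mathbb ET\le C(\epsilon^{-\gamma-1}+\delta_0).\tag{4.1}$$
As in [1, 16], the number of drops is at most $s_0$ plus the number of increases.

### 4.2 Global Complexity

For comparison, we first record what the standard argument gives for CD. The bound does not contain the factor $1+mu_{\max}$ of [14, Theorem 2].

**Proposition 1.** *For $0<\epsilon\le1$ and any admissible start, CD is $\epsilon$-accurate after $O(n(1/\epsilon+\delta_0))+s_0$ iterations.*

*Proof.* By (2.1) and (2.2), the selected index has $|g_i|\ge\delta/(3+2\delta)$. By Lemma 1, phase $a$ has $O(na/\min\{a,1\}^2)$ steps other than drops. Sum over the phases and add the drops. ∎

In the next theorem, the exponent $2/(\gamma+2)$ comes from the Hölder inequality used in [11, Section 4.2]. The smaller exponent $1/(\gamma+1)$ comes from the constraint $w\ge0$, which limits how fast weight can be removed.

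**Theorem 1.** *For $\gamma\ge1$, $0<\epsilon\le1$ and any admissible start,*
$$N_P\le Cn\Lambda\,(1/\epsilon+\delta_0)+s_0,\qquad N_R\le Cm\,(\epsilon^{-\gamma-1}+\delta_0).$$

*Proof.* Fix a phase $a$. Let $V^+$ and $V^-$ be the expected total lengths of its increases and decreases. During the phase, $\sum_{g_i>0}\theta_i\le\sum_iw_i\le2n(1+2a)$. By (3.1), Hölder's inequality and Lemma 1,
$$V^-=\mathbb E\int_{\text{phase}}\sum_{g_i>0}g_i^\gamma\theta_i\,dt\le\big(2n(1+2a)t_a\big)^{\frac1{\gamma+1}}(4na)^{\frac\gamma{\gamma+1}}.$$
Also $V^+\le V^-+2n(1+2a)$ by (2.2). Therefore
$$V^++V^-\le Cn\max\{a,\ a^{-1/(\gamma+1)}\}.$$

Let $J_p=\mathbb E\int_{\text{phase}}\sum|g_i|^p\,dt$, where the sum runs over the indices whose step is regular. Then $J_\gamma$ is the expected number of regular steps, and
$$J_0\le mt_a,\qquad J_{\gamma+1}\le4(V^++V^-),\qquad J_{\gamma+2}\le16na .$$
For $a\le1$, two applications of Hölder's inequality give
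$$J_\gamma\le J_0^{\frac2{\gamma+2}}J_{\gamma+2}^{\frac\gamma{\gamma+2}}\le\frac{Cn}a\Big(\frac mn\Big)^{\frac2{\gamma+2}},\qquad J_\gamma\le J_0^{\frac1{\gamma+1}}J_{\gamma+1}^{\frac\gamma{\gamma+1}}\le\frac{Cn}a\Big(\frac mn\Big)^{\frac1{\gamma+1}}a^{-\frac\gamma{(\gamma+1)^2}}.$$
Thus $J_\gamma\le Cn\Lambda/a$. For $a>1$, the second application gives $J_\gamma\le Cna(m/n)^{1/(\gamma+1)}\le Cn\Lambda a$.

The phase has at most $16na$ steps with $\omega_i>2$. Summing over the phases and adding the drops proves the bound on $N_P$.

An index whose step is null has $0\le g_i<1$. Hence $N_R\le N_P+m\,\mathbb ET$. Now use (4.1), $n\Lambda\le m$ and $s_0\le m$. ∎

## 5 Worst-Case Samples

### 5.1 Description of the Samples

Let $n\ge4$ and $m\ge5n$. Set
$$n_b=\Big\lfloor\frac n4\Big\rfloor,\quad q=\Big\lfloor\frac{m-n}{16n_b}\Big\rfloor,\quad \xi=16\epsilon,\quad \lambda=\xi^{\frac1{\gamma+1}}+q^{-\frac1{\gamma+2}},\quad \eta=\min\{\eta_0,K\lambda\}.$$
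Then $n_b\ge n/8$, $m/(10n)\le q\le m/(2n)$ and $\lambda\ge\sqrt\xi$.

Here $\eta_0$ is the absolute constant of Proposition 5 in the Appendix. The constant $K\ge1$ will be fixed in Lemma 6, and until then $c$ and $C$ do not depend on it. Throughout this section, $\epsilon$ is below a threshold that depends only on $\gamma$ and is chosen last.

With $\zeta=\sqrt{1-\eta^2}$, we use three orthonormal bases of $\mathbb R^4$. The first is $e_1,\dots,e_4$. The other two are the rows of
$$\begin{pmatrix}f_1\\f_2\\f_3\\f_4\end{pmatrix}=\frac1{\sqrt2}\begin{pmatrix}\zeta&\zeta&\eta&\eta\\ \zeta&-\zeta&\eta&-\eta\\ -\eta&-\eta&\zeta&\zeta\\ -\eta&\eta&\zeta&-\zeta\end{pmatrix},\qquad \begin{pmatrix}b_1\\b_2\\b_3\\b_4\end{pmatrix}=\frac1{\sqrt3}\begin{pmatrix}1&1&1&0\\-1&1&0&1\\-1&0&1&-1\\0&-1&1&1\end{pmatrix}.$$
A *block* consists of two kinds of points:

- four *drivers* $\exp(-\xi/2)\,b_j$;
- the *cloud*, which contains $q$ copies of each *type* $y\in Y=\{e_1,\dots,e_4,f_1,\dots,f_4\}$.

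Place $n_b$ blocks on disjoint groups of four coordinates, and add the remaining $n-4n_b$ coordinate vectors. Fill the sample up to $m$ points with copies of $e_1/2$. There are at least $2m/5$ of these *interior points*.

Run KYIS with the directions $b_j$ in each block, followed by the remaining coordinate vectors. After a rotation of the sample, these directions are simply the coordinate axes. By Proposition 5(1), every maximizer is unique. KYIS gives weight 1 to the drivers and to the remaining coordinate vectors. The latter have $g_i=0$ and never move.

Informally, the sample works as follows. The drivers must hand their weight to the cloud in many short steps. Each such step tilts a narrow valley between $\{e_1,e_2\}$ and $\{f_1,f_2\}$. Since the cloud has many points, the algorithm works along this valley and carries weight back and forth. Each crossing tends to split a piece of weight into smaller pieces. Lemmas 3–6 show that much weight is moved, and Lemma 7 shows that moving it takes many steps.

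### 5.2 The Driver Steps

From now on we look at one block, and $M$ denotes its $4\times4$ matrix. Let $\beta$ be the total weight of its drivers, and put
$$G=(\operatorname{tr}M-\ln\det M-4)+(1-\exp(-\xi))\beta,\qquad \Gamma=\sum_{i\in\text{block}}|g_i|^{\gamma+1}\theta_i .$$
Both terms of $G$ are nonnegative, and initially $G=4\xi$.

**Lemma 3.** *At all times the interior points have $w_i=0$ and $g_i\ge1/2$. The gap $F-F^*$ is the sum of the values $G$ of the blocks, and each $G$ is nonincreasing. In each block, $\|M-I\|\le C\sqrt\xi$, the total weight is at most 5, and $\theta_i\le2|g_i|\le C\sqrt\xi$. Summing over the steps of the block,*
$$\sum|g_i|\theta_i\le16\xi,\qquad \sum\theta_i^2\le32\xi,\qquad\text{and}\qquad \mathbb E\int_0^T\Gamma\,dt\le16\xi.\tag{5.1}$$

*Proof.* All points lie in the unit ball and the sample contains the coordinate vectors, so $F^*=n$.

As long as the interior points have no weight, the total weight of a block is $\operatorname{tr}M+(1-\exp(-\xi))\beta$. This gives the decomposition of $F-F^*$. A step changes only its own block, so $G$ is nonincreasing and $G\le4\xi$.

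Every eigenvalue $t$ of $M$ then satisfies $t-1-\ln t\le4\xi$, so $\|M-I\|\le C\sqrt\xi$. In particular the interior points have $\omega_i\le1/2$, and by induction they never receive weight. The bounds on the total weight, on $|g_i|$ and on $\theta_i$ follow as well.

Lemma 1 now gives $|g_i|\theta_i\le4d_i$ for every step of the block. Together with (3.1), this proves (5.1). ∎

**Lemma 4.** *We have $c\,\xi^{-\gamma-1}\le\mathbb ET\le C\xi^{-\gamma-1}$. The expected total length of the driver steps of a block up to time $T$ lies between 3 and $C$.*

*Moreover, there is $\alpha\in(0,1)$, depending only on $\gamma$, with the following property. Let $S$ be the minimum of $T$ and the first time at which $G\le(4-\alpha)\xi$. Then the driver steps in $(S,T]$ have expected total length at least 2.*

*Proof.* Since $\delta_0\le\xi$, the upper bound on $\mathbb ET$ is (4.1).

The blocks are exchangeable, so $\mathbb EG(T)\le n\epsilon/n_b\le\xi/2$. Since $\beta\le2G/\xi$, we get $\mathbb E\beta(T)\le1$. Initially $\beta=4$, so the expected driver length is at least 3.

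For $0<\alpha\le4$, let $\ell(\alpha)$ be the expected total length of those driver steps up to time $T$ after which $G\ge(4-\alpha)\xi$. These steps satisfy $\sum|g_i|\theta_i\le4\alpha\xi$. From $\theta_i\le2|g_i|$ we get
$$|g_i|^\gamma\theta_i\le2\big(|g_i|^{\gamma+1}\theta_i\big)^{\frac{\gamma+1}{\gamma+2}}.$$
There are four drivers, so (3.1) and Hölder's inequality give
$$\ell(\alpha)\le C(\mathbb ET)^{\frac1{\gamma+2}}(\alpha\xi)^{\frac{\gamma+1}{\gamma+2}}.$$

The value $\alpha=4$ counts all driver steps. It yields the lower bound on $\mathbb ET$ and the bound $\ell(4)\le C$.

Finally, fix $\alpha$ so small that $\ell(\alpha)\le1/2$. At most one step up to time $S$ ends with $G<(4-\alpha)\xi$, and its length is at most $C\sqrt\xi\le1/2$. An expected length of at least 2 remains for $(S,T]$. ∎

### 5.3 Weight Moved in the Cloud

All copies of a type $y$ have the same partial derivative $g_y$. Let $\mu_y$ be their total weight.

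**Lemma 5.** *If $\eta=K\lambda$ and $K$ exceeds a constant depending only on $\gamma$, then*
$$\mathbb E\int_S^T\sum_{y\in Y}|g_y|\,dt\le C\lambda\xi^{-\gamma}.$$

*Proof.* Put $z_y=|g_y|$ if $g_y<0$ or $\mu_y\ge\alpha/64$, and $z_y=0$ otherwise.

*Step 1: for $S\le t<T$ we have $\sum_y|g_y|\le2\sum_yz_y$.*

At such times $G\le(4-\alpha)\xi$, so $\beta\le4-\alpha/2$. The weight of the cloud is then $\operatorname{tr}M-\exp(-\xi)\beta\ge\alpha/4$, and some type has $\mu_y\ge\alpha/32$.

Let $Y_1$ be the basis containing that type, and let $Y_2$ be the other basis in $Y$. By Proposition 5(3), every $y\in Y_1$ has
$$\mu_y\ge\alpha/32-C\sqrt\xi/\eta\ge\alpha/32-C/K\ge\alpha/64.$$
Both bases are orthonormal, so $\sum_{Y_1}g_y=\sum_{Y_2}g_y=4-\operatorname{tr}M^{-1}$. Hence
$$\sum_{Y_2}|g_y|\le\sum_{Y_1}|g_y|+2\sum_{Y_2}\max\{-g_y,0\},$$
which proves the claim.

*Step 2: for every type $y$,*
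$$\mathbb E\int_0^T\min\{z_y^{\gamma+1},\ qz_y^{\gamma+2}\}\,dt\le C\xi.\tag{5.2}$$

When $g_y<0$, all $q$ copies have $\theta_i\ge|g_y|/2$. Then $qz_y^{\gamma+2}\le2\Gamma$, and (5.1) covers these times.

For the times with $g_y>0$, consider $Q=\sum_iw_i^2-\mu_y^2/q$. Here and in the rest of this step, sums run over the copies of $y$. We have $Q\ge0$, and initially $Q=0$.

A signed step $s$ at copy $i$ changes $Q$ by $2s(w_i-\mu_y/q)+s^2(1-1/q)$. When $g_y<0$, all copies have the same rate and the same $s$, so the linear terms cancel in (3.1). From $\mathbb EQ(T)\ge0$ and (5.1) we obtain
$$\mathbb E\int_0^T\mathbf 1\{g_y>0\}\,g_y^\gamma\sum_i\theta_i\Big(w_i-\frac{\mu_y}q\Big)dt\le16\xi.\tag{5.3}$$

Suppose that $g_y>0$. Let $\bar\theta=g_y/(1-g_y)\in[g_y,2g_y]$, so that $\theta_i=\min\{w_i,\bar\theta\}$. Let $\rho=\sum_i\theta_i/(q\bar\theta)\in[0,1]$. Summing the inequalities $w_i\bar\theta\le\theta_iw_i+\theta_i\bar\theta$ gives
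$$(1-\rho)\mu_y\bar\theta\le\sum_i\theta_i\Big(w_i-\frac{\mu_y}q\Big)+\bar\theta\sum_i\theta_i .$$
Multiply by $g_y^\gamma$ and use (5.1) and (5.3). The expected integral of $(1-\rho)\mu_yg_y^{\gamma+1}$ over these times is at most $48\xi$.

We also have $\rho qg_y^{\gamma+2}\le\Gamma$. One of $\rho$ and $1-\rho$ is at least $1/2$, and $z_y=0$ unless $\mu_y\ge\alpha/64$. This proves (5.2).

*Step 3.* We have $\lambda^{\gamma+1}\ge\xi$ and $q\lambda^{\gamma+2}\ge1$. So if $z\ge\xi\lambda$, both $z^{\gamma+1}$ and $qz^{\gamma+2}$ are at least $z\xi^{\gamma+1}/\lambda$. Thus every $z\ge0$ satisfies
$$z\le\xi\lambda+\lambda\xi^{-\gamma-1}\min\{z^{\gamma+1},qz^{\gamma+2}\}.$$
Integrate this for each $z_y$, and apply (5.2), Lemma 4 and Step 1. ∎

Let $V$ be the expected total length of the cloud steps of the block up to time $T$.

**Lemma 6.** *The constant $K$ can be chosen, depending only on $\gamma$, so that $V\ge c/\eta$ whenever $\eta=K\lambda$.*

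*Proof.* Put
$$B=f_1f_1^T+f_2f_2^T-e_1e_1^T-e_2e_2^T,\qquad \sigma=\operatorname{tr}(BM^{-1})=g_{e_1}+g_{e_2}-g_{f_1}-g_{f_2}.$$
By Proposition 5(2), $\operatorname{tr}B=0$ and $\|B\|=\eta$. Hence $|\sigma|\le C\eta\sqrt\xi$ at all times.

By (2.4), a signed step $s$ at a point $x$ of the block changes $\sigma$ by
$$-\frac{s\,x^TM^{-1}BM^{-1}x}{1+s\,x^TM^{-1}x}=-s\big(x^TBx+O(\eta\sqrt\xi)\big).$$
Recall that $\sqrt\xi\le\eta$. By Proposition 5(2), a step of length $\theta$ therefore satisfies
$$|\sigma^\dagger-\sigma|\le C\eta^2\theta\ \text{ in the cloud},\qquad \tfrac12\eta\theta\le|\sigma^\dagger-\sigma|\le\eta\theta\ \text{ at a driver}.$$

Call a driver step *moderate* if $|g_i|\le48\xi$. By (5.1), the other driver steps have total length at most $1/3$. By Lemma 4, the moderate steps in $(S,T]$ have expected total length at least $5/3$. They occur at total rate at most $4(48\xi)^\gamma$, and each satisfies
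$$|\sigma^\dagger|-|\sigma|\ge\tfrac12\eta\theta-2|\sigma|.$$

Sum the changes of $|\sigma|$ over all steps in $(S,T]$, and apply (3.1) and Lemma 5:
$$C\eta\sqrt\xi\ \ge\ \frac56\eta-\frac13\eta-8(48\xi)^\gamma\,\mathbb E\int_S^T|\sigma|\,dt-C\eta^2V\ \ge\ \frac\eta2-C\lambda-C\eta^2V.$$
Fix $K$ so large that Lemma 5 applies and $C\lambda\le\eta/8$. For small $\xi$ the left side is at most $\eta/8$, and so $V\ge c/\eta$. ∎

From here on, $K$ is fixed.

### 5.4 Splitting of the Weights

Let $N$ be the expected number of non-null steps of the block up to time $T$, so that $N_P=n_bN$. Put $L=1+\ln(1+q)$ and $\nu=\gamma/(2\gamma+1)$.

**Lemma 7.** *If $L\sqrt\xi$ is below a constant depending only on $\gamma$, then*
$$V\le C\Big(L+\frac Nq+q^{2\nu-1}N^{1-\nu}\xi^\nu\Big).$$

*Proof.* The function $\psi(t)=t\ln(1+qt)$ is convex, vanishes at 0, and satisfies $0\le\psi'\le L$ on $[0,1]$. For $s,t\ge0$ and $0<p<1$,
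$$0\le\psi(s+t)-\psi(s)-\psi(t)\le\frac{s^{1-p}t^p}{p(1-p)}.\tag{5.4}$$
Indeed, for $s,t>0$ the middle expression is at most $s\ln(1+t/s)+t\ln(1+s/t)$. Apply $\ln(1+z)\le z^p/p$ to the first term, and the same bound with $1-p$ to the second.

From $\ln z\ge1-1/z$ we also get
$$\psi(t)-t\ln(1+qt/2)\ge\frac{qt^2}{2(1+qt)}\ge\frac t2-\frac1{2q}.\tag{5.5}$$

Let $v_y=\max\{-g_y,0\}$ and $v=\max_yv_y$. Consider the potential
$$\Psi=\sum_{i\in\text{cloud}}\psi(w_i)+\sum_{y\in Y}\psi(v_y).$$
It is nonnegative, and initially it is at most $CL$. We bound its change in a step of length $\theta$.

*(a) A driver step.* Each $v_y$ changes by at most $C\theta$, so $\Psi^\dagger-\Psi\le CL\theta$. By Lemma 4, these steps contribute at most $CL$ in expectation.

*(b) An increase at a copy $i$ of $y$.* No $v_{y'}$ grows. By (2.4) and Lemma 1, $\omega_i-\omega_i^\dagger=\theta\omega_i\omega_i^\dagger\ge\theta$. Hence $0\le v_y^\dagger\le v_y-\theta$, and $\psi(v_y)$ falls by at least $\psi(\theta)$. Then (5.4) with $p=1/2$ gives
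$$\Psi^\dagger-\Psi\le4\sqrt{w_i\theta}.$$
All copies of $y$ have the same rate and the same $\theta$, and the average of $\sqrt{w_i}$ over them is at most $\sqrt{5/q}$. By (3.1) and the Cauchy–Schwarz inequality, these steps contribute at most $C\sqrt{NV/q}$ in expectation.

*(c) A decrease at a copy $i$ of $y$.* The term $\psi(w_i)$ falls by at least $\psi(\theta)$, and $v_y$ stays 0 by Lemma 1. For $y'\ne y$, put $p_{y'}=(y^Ty')^2$. By (2.4),
$$v_{y'}^\dagger\le v_{y'}+\theta\,(p_{y'}+C\sqrt\xi).$$
The numbers $p_{y'}$ sum to 1, and each is at most $1/2$. Thus $\sum_{y'\neq y}\psi(p_{y'}\theta)\le\theta\ln(1+q\theta/2)$. Using (5.5), and (5.4) with $p=\nu$, we get
$$\Psi^\dagger-\Psi\le-\frac\theta2+\frac1{2q}+CL\sqrt\xi\,\theta+C\theta^{1-\nu}v^\nu\le-\frac\theta4+\frac1{2q}+C\theta^{1-\nu}v^\nu .$$

It remains to sum the last term. Let $R$ be the total rate of the non-null steps of the block, so that $N=\mathbb E\int_0^TR\,dt$. Since $qv^\gamma\le R$ and $\nu/\gamma=1-2\nu$, we have $v^\nu\le(R/q)^{1-2\nu}$.

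Hölder's inequality, over the cloud indices whose step is a decrease, gives
$$\sum g_i^\gamma\theta_i^{1-\nu}=\sum(g_i^\gamma)^\nu\,(g_i^{\gamma+1}\theta_i)^\nu\,\theta_i^{1-2\nu}\le R^\nu\,\Gamma^\nu\,5^{1-2\nu}.$$
By (3.1), Hölder's inequality and (5.1), the expected sum of $\theta^{1-\nu}v^\nu$ over the steps of kind (c) is at most
$$Cq^{2\nu-1}\,\mathbb E\int_0^TR^{1-\nu}\Gamma^\nu\,dt\le Cq^{2\nu-1}N^{1-\nu}\xi^\nu .$$

The weight of the cloud never exceeds 5, so the steps of kind (c) have expected total length at least $(V-5)/2$. Adding (a)–(c) and using $\mathbb E\Psi(T)\ge0$ yields
$$V\le C\big(L+\sqrt{NV/q}+N/q+q^{2\nu-1}N^{1-\nu}\xi^\nu\big).$$
The arithmetic–geometric mean inequality absorbs the square-root term. ∎

### 5.5 Complexity on the Samples

**Theorem 2.** *For every $\gamma\ge1$ there are $\epsilon_0,c_0,c>0$ with the following property. Let $n\ge4$, $m\ge5n$ and $0<\epsilon\le\epsilon_0$. On the sample of Section 5.1, started from KYIS as described there,*
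$$N_R\ge c\,m\,\epsilon^{-\gamma-1}.$$
*If moreover $\ln(m/n)\le c_0\,\epsilon^{-1/(\gamma+1)}$, then*
$$N_P\ge c\,n\Lambda/\epsilon .$$

*Proof.* Each of at least $2m/5$ interior points rings at rate at least $2^{-\gamma}$. The first bound follows from (3.1) and Lemma 4.

For the second bound it suffices to show that $N\ge c\Lambda/\xi$. By (5.1) and the Cauchy–Schwarz inequality, if the steps of the block have expected total length at least $\ell$, then
$$N\ge\ell^2/(32\xi).\tag{5.6}$$
Recall that $q$ and $m/n$ agree up to a constant factor. Put $q_*=\xi^{-(\gamma+2)/(\gamma+1)}$.

*Case 1: $K\lambda>\eta_0$.* For small $\epsilon$ this forces $q\le C$, and so $\Lambda\le C$. By Lemma 4, we may apply (5.6) with $\ell=3$.

*Case 2: $\eta=K\lambda$ and $q\le q_*$.* Here $\lambda\le2q^{-1/(\gamma+2)}$. Lemma 6 gives $V\ge cq^{1/(\gamma+2)}$, and (5.6) gives $N\ge cq^{2/(\gamma+2)}/\xi$.

*Case 3: $\eta=K\lambda$ and $q>q_*$.* Here $\lambda\le2\xi^{1/(\gamma+1)}$, so Lemma 6 gives $V\ge c\,\xi^{-1/(\gamma+1)}$. Also
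$$L\le2\ln(m/n)\le8c_0\,\xi^{-1/(\gamma+1)}\le8c_0\,\xi^{-1/2}.$$
For small $c_0$, Lemma 7 applies, and its term $CL$ is at most $V/2$. One of its other two terms is then at least $V/4$. Hence
$$N\ge c\,q\,\xi^{-\frac1{\gamma+1}}\qquad\text{or}\qquad N^{\gamma+1}\ge c\,q\,\xi^{-\gamma}V^{2\gamma+1}.$$
The second alternative gives
$$N\ge c\,q^{\frac1{\gamma+1}}\,\xi^{-1-\frac\gamma{(\gamma+1)^2}}.$$
The first gives the same bound, because $q^{\gamma/(\gamma+1)}\ge\xi^{-\gamma(\gamma+2)/(\gamma+1)^2}$. ∎

Under KYIS with $\epsilon\le1/\ln n$, we have $\delta_0\le1/\epsilon$ and $s_0=n$. Proposition 1 and Theorems 1 and 2 then give every entry of Table 1.

**Corollary 1.** *Fix $\gamma\ge1$, let $m$ be sufficiently large, and put $\epsilon=(c_0/\ln m)^{\gamma+1}$. There are $m$ points in $\mathbb R^4$ and a KYIS start from which CD is $\epsilon$-accurate after $O(\ln^{\gamma+1}m)$ iterations, while $N_P\ge c\,m^{1/(\gamma+1)}$.*

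*Proof.* Apply Proposition 1 and Theorem 2 with $n=4$, and use $\Lambda\ge(m/n)^{1/(\gamma+1)}$. ∎

## 6 More on the Randomized Rules

### 6.1 Samples without Repeated Points

Removing duplicates from the data does not avoid the lower bounds.

**Proposition 2.** *After halving $c$, the bounds of Theorem 2 hold on an open neighborhood of the sample in $\mathbb R^{n\times m}$, and hence for some samples in general position. The starting weights are the same and still come from KYIS.*

*Proof.* For perturbed data, project each direction of KYIS onto the orthogonal complement of the points already chosen. The original maximizers are unique, so a small perturbation leaves the starting weights unchanged.

Fix a sequence of indices $i_1,\dots,i_k$. The iterates it produces depend continuously on the data, because the signed step is continuous in $(w_i,\omega_i)$. The value $F^*$ is continuous too, since $\exp(-F^*)$ is the maximum of a jointly continuous function over $[0,1]^m$.

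The set of data for which $\delta>\epsilon$ before step $k$ is therefore open. So is its subset on which step $k$ is non-null. On these sets, the probability that $\mathrm{RCD}_\gamma$ draws $i_1,\dots,i_k$ is continuous.

Summing over all finite sequences expresses $N_R$ and $N_P$ as sums of nonnegative lower semicontinuous functions of the data. Both are thus lower semicontinuous. ∎

### 6.2 Comparison with Uniform Sampling

**Proposition 3.** *On the sample and start of Theorem 2, drawing each index uniformly reaches $\epsilon$-accuracy in $O(m/\epsilon)$ expected iterations.*

*Proof.* The bound $\|M-I\|\le C\sqrt\xi$ in Lemma 3 does not depend on the sampling rule, so all $\omega_i\le2$. Then $\Sigma_3=0$ in Lemma 2, and the rest of that proof is valid for $\gamma=0$. With all $m$ clocks ringing at rate 1, the argument for (4.1) gives $\mathbb ET=O(1/\epsilon)$. ∎

**On this sample, $\mathrm{RCD}_\gamma$ is slower than uniform sampling by a factor $\Omega(\epsilon^{-\gamma})$.** The favorable comparisons known for unconstrained problems therefore do not extend to the unprojected rule.

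### 6.3 Local Convergence Rate

Let $r_k$ be the least $\epsilon\ge0$ for which the $k$th iterate of $\mathrm{RCD}_\gamma$ is $\epsilon$-approximately optimal. Equivalently, $r_k$ is the largest $|g_i|$ among the non-null steps, or 0 if there are none. The next result shows that flat stretches like those reported in [14, Section 6.4] are not confined to special samples.

**Proposition 4.** *Suppose that some data point lies in the interior of the MVEE. From any admissible start, almost surely either $r_k=0$ for some $k$, or $\limsup_kk\,r_k^\gamma=\infty$. In the latter case $r_k$ does not converge linearly.*

*Proof.* The optimal matrix $M(w^*)$ is unique by strict convexity, and $\delta\le3r_k$ when $r_k\le1/2$. By compactness there are $\bar r,s>0$ such that the interior point has $g_i\ge s$ whenever $r_k\le\bar r$. The next step is then non-null with probability at most $m(r_k/s)^\gamma$. We may assume that $m(\bar r/s)^\gamma\le1/2$.

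Fix positive integers $A$ and $k_0$. Let $\mathcal E$ be the event that some $r_k$ vanishes, or that $kr_k^\gamma\ge A$ for some $k\ge k_0$. Condition on the first $k\ge\max\{k_0,A/\bar r^\gamma\}$ iterations.

If $r_k=0$ or $r_k>\bar r$, then $\mathcal E$ holds. Otherwise the next $\lceil A/r_k^\gamma\rceil$ steps are all null with probability at least $\exp(-2mA/s^\gamma-1)$, and in that case $\mathcal E$ holds too.

The conditional probabilities of $\mathcal E$ thus stay bounded away from 0. By Lévy's zero–one law, $\mathcal E$ has probability 1. Intersect these events over $A$ and $k_0$. ∎

## 7 Conclusions

In the parameter range of Table 1, we have determined the worst-case expected complexity of the randomized Gauss–Southwell rule on the MVEE problem, up to constants.

1. The RCD algorithm of [14] takes $\Theta(m/\epsilon^2)$ iterations. Raising the partial derivatives to a larger fixed power makes this worse.
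2. Projecting the gradient reduces the count to $\Theta(\min\{m^{2/3}n^{1/3}\epsilon^{-1},\sqrt{mn}\,\epsilon^{-5/4}\})$.
3. For no fixed power $\gamma\ge1$, with or without exact line search, does the projected rule recover an iteration bound independent of $m$.

These lower bounds concern Algorithm 1, and not arbitrary randomized methods. They do not cover $0<\gamma<1$, dimensions $n\le3$, or powers that grow with $m$. We also leave open the exact growth of $N_P$ when $\epsilon$ is fixed and $m\to\infty$, which lies outside the range of Theorem 2.

## 8 Appendix

**Proposition 5.** *There is an absolute constant $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.*

1. *Each of $\{e_j\}$, $\{f_j\}$, $\{b_j\}$ is an orthonormal basis. We have $(e_i^Tf_j)^2\le1/2$, and $|b_j^Ty|\le0.9$ for $y\in Y$.*
2. *The matrix $B=f_1f_1^T+f_2f_2^T-e_1e_1^T-e_2e_2^T$ has trace 0 and norm $\eta$. Moreover, $|y^TBy|=\eta^2$ for $y\in Y$, and $0.6\eta\le|b_j^TBb_j|\le0.7\eta$.*
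3. *Let $M=\sum_{y\in Y}\mu_yyy^T+\sum_j\beta_jb_jb_j^T$. If $y,y'\in Y$ belong to the same basis, then $|\mu_y-\mu_{y'}|\le C\|M-I\|/\eta$, with an absolute constant $C$.*

*Proof.* (1) The first two claims are read off from the matrices in Section 5.1. At $\eta=0$ we have $|b_j^Ty|\le2/\sqrt6<0.9$, and continuity gives the third.

(2) In $2\times2$ blocks,
$$B=\eta\begin{pmatrix}-\eta I&\zeta I\\ \zeta I&\eta I\end{pmatrix}.$$
Hence $\operatorname{tr}B=0$ and $B^2=\eta^2I$. Substitution gives $y^TBy=\pm\eta^2$ and $b_j^TBb_j=\pm(2\eta\zeta-\eta^2)/3$.

(3) Put
$$t_1=\mu_{f_1}-\mu_{f_2},\qquad t_2=\mu_{f_3}-\mu_{f_4},\qquad t_3=\eta(\mu_{f_1}+\mu_{f_2}-\mu_{f_3}-\mu_{f_4}).$$
The off-diagonal entries of $M$ are
$$\begin{aligned}
M_{12}&=\tfrac12(\zeta^2t_1+\eta^2t_2)+\tfrac13(\beta_1-\beta_2),& M_{34}&=\tfrac12(\eta^2t_1+\zeta^2t_2)+\tfrac13(\beta_4-\beta_3),\\
M_{13}&=\tfrac12\zeta t_3+\tfrac13(\beta_1-\beta_3),& M_{24}&=\tfrac12\zeta t_3+\tfrac13(\beta_2-\beta_4),\\
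M_{14}&=\tfrac12\eta\zeta(t_1-t_2)+\tfrac13(\beta_3-\beta_2),& M_{23}&=\tfrac12\eta\zeta(t_1-t_2)+\tfrac13(\beta_1-\beta_4).
\end{aligned}$$
Regard this as a linear system in the six unknowns $t_1,t_2,t_3$ and $\beta_j-\beta_4$ for $j\le3$.

Its matrix is invertible at $\eta=0$. Indeed, in the homogeneous system the last line gives $\beta_3=\beta_2$ and $\beta_1=\beta_4$. The middle line then makes all $\beta_j$ equal and $t_3=0$, and the first line gives $t_1=t_2=0$.

The inverse is therefore uniformly bounded for small $\eta$, and all six unknowns are $O(\|M-I\|)$. This proves the claim for the basis $\{f_j\}$.

It also shows that $\sum_j\mu_{f_j}f_jf_j^T+\sum_j\beta_jb_jb_j^T$ is within $O(\|M-I\|/\eta)$ of a multiple of $I$. Subtracting this matrix from $M$ leaves $\sum_j\mu_{e_j}e_je_j^T$, which proves the claim for $\{e_j\}$. ∎
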